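# A RANDOM WALK PROOF OF THE TAIL CENTRAL LIMIT THEOREM FOR HETEROGENEOUS POWER LAW DATA

Claude

*Autonomous unpublished manuscript*

Einmahl and He (2023) proved a functional central limit theorem for the weighted tail empirical process of independent, nonidentically distributed observations. They assume a power law for the average tail, a stability bound and convergence of a measure of heterogeneity. Under a further condition on the bias, they deduced that the Hill estimator is asymptotically normal. We give a short proof of both theorems in full. Tightness comes from comparing the process with a simple random walk, without bracketing or chaining. The result for the Hill estimator then follows from an exact identity. The density assumptions of the original theorems are replaced by continuity of the distributions.

*MSC2020 subject classifications.* Primary 62G32, 60F17; secondary 62G30.

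*Key words and phrases.* Heterogeneous data, Hill estimator, reflection principle, symmetrization, weighted tail empirical process.

**1. Introduction.** Consider $p$ independent observations, each with its own distribution, and suppose that the average of these distributions has a power law tail with extreme value index $\gamma>0$. For i.i.d. data, the Hill (1975) estimator of $\gamma$ has asymptotic variance $\gamma^2$ under the usual conditions; see de Haan and Ferreira (2006). Einmahl and He (2023) showed that, under the assumptions recalled in Section 2, heterogeneity lowers this variance to $\gamma^2(1-R(1,1))$, where the function $R$ measures how much the individual tails differ. Their result rests on a functional central limit theorem for the tail empirical process divided by $x^\eta$, $0\le\eta<1/2$.

The difficulty in that theorem is tightness. The original proof obtains it from a bracketing central limit theorem, Theorem 3 in Einmahl and Segers (2021), which derives from Theorem 2.11.9 in van der Vaart and Wellner (1996). Seven lemmas prepare its application. The weight is placed inside the summands, so these are unbounded and need a Lindeberg condition on their envelopes. The brackets have to be controlled at all scales, and this is done through a bound on the average density.

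Two later papers are closely related. He and Einmahl (2024) treat real-valued $\gamma$ and the moment estimator, again by way of a weighted tail empirical process. Daouia, Hachem and Stupfler (2026) obtain asymptotic normality of the Hill estimator and other estimators under weaker conditions by derandomizing the threshold; see Stupfler (2019) for the i.i.d. case. Our account of the two working papers relies on their abstracts, and we claim no priority over them for weakening the assumptions.

In this paper the weight stays outside the sum, so that only indicators are added. After random signs are attached, such a sum is a simple random walk, whatever the individual distributions are. The reflection principle then bounds the oscillation of the process on an interval in terms of the expected number of observations in it. This one inequality gives both equicontinuity and control of the weight, and it involves no density. For the Hill estimator we evaluate the process at the random threshold, which avoids the Vervaat (1972) lemma and leaves no remainder term. Apart from elementary facts, we use Lindeberg's theorem and the basic criterion for weak convergence to a continuous process. We also use almost sure representation, because the original results are stated in that form.

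The devices themselves are classical. The closest earlier work in method is Marcus and Zinn (1984), where symmetrization yields maximal inequalities for weighted empirical processes of non-i.i.d. data; see also Shorack (1973) and Chapter 25 of Shorack and Wellner (1986) for such processes. Applying a maximal inequality on each cell of a grid is the standard route to Donsker's theorem (Billingsley (1968)), and dyadic blocks are the standard way to handle a weight. Evaluating an empirical process at a sample quantile is familiar from the theory of quantile processes. The integral form of the Hill estimator is from Example 5.1.5 in de Haan and Ferreira (2006), and the final variance calculation is that of Einmahl and He (2023). Our contribution is to show that these devices suffice.

Section 2 states the assumptions and results, numbered as in Einmahl and He (2023). All proofs are in Section 3.

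**2. Asymptotic theory.** For each $p$, let $X_1^{(p)},\dots,X_p^{(p)}$ be independent random variables with continuous distribution functions. We drop the superscript, and we write $X_{1:p}\le\dots\le X_{p:p}$ for the order statistics, which are almost surely distinct. Put

$$
T_p(t)=\frac1p\sum_{i=1}^p\mathbb P(X_i>t),\qquad H_p(s,t)=\frac1p\sum_{i=1}^p\mathbb P(X_i>s)\,\mathbb P(X_i>t).
$$

Unspecified limits are taken as $p\to\infty$.

ASSUMPTION 2.1 (Heavy tail). There are $\gamma>0$ and a positive, nonincreasing function $T$ with $\lim_{t\to\infty}T(tx)/T(t)=x^{-1/\gamma}$ for all $x>0$, such that $T_p(t)/T(t)\to1$ along every *intermediate* sequence. By this we mean a sequence $t=t(p)\to\infty$ with $pT(t)\to\infty$.

ASSUMPTION 2.2 (Stability). There are finite $M,t_0,p_0$ such that $T_p(t)\le MT(t)$ for $t\ge t_0$ and $p\ge p_0$.

ASSUMPTION 2.3 (Sample fraction). The integers $k=k(p)\in\{1,\dots,p-1\}$ satisfy $k\to\infty$ and $k/p\to0$.

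ASSUMPTION 2.4 ($R$-function). There is a function $R$ such that, along every intermediate sequence $t$,

$$
H_p(tx^{-\gamma},ty^{-\gamma})/T(t)\to R(x,y),\qquad x,y>0.
$$

Einmahl and He (2023) require in addition that $1-T_p$ has a bounded density $f_p$ with $tf_p(t)\le MT(t)$ for large $t$ and $p$. The statements below therefore contain theirs.

Let $u_p=\inf\{t:T_p(t)\le k/p\}$, so that $T_p(u_p)=k/p$. Lemma 3.1 will show that $u_p\to\infty$, and we consider only those $p$ for which $u_p>0$. For $x\ge0$, with $0^{-\gamma}=\infty$, define

$$
N_p(x)=\sum_{i=1}^p\mathbb 1[X_i>u_px^{-\gamma}],\qquad m_p(x)=\frac{\mathbb EN_p(x)}k=\frac pkT_p(u_px^{-\gamma}).
$$

The tail empirical processes with exact and with limiting centering are

$$
V_p(x)=\sqrt k\Big(\frac{N_p(x)}k-m_p(x)\Big),\qquad W_p(x)=\sqrt k\Big(\frac{N_p(x)}k-x\Big).
$$

Write $I$ for the identity function and $\rightsquigarrow$ for weak convergence. We set $0/0=0$, and $R(x,y)=0$ if $xy=0$. The main theorem is the following; the original is stated for $L=2$.

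THEOREM 2.1. *Suppose that Assumptions 2.1–2.4 hold, and let $L>0$ and $0\le\eta<1/2$. There is a centered Gaussian process $V$ on $[0,L]$ with covariance function*

$$
c(x,y)=\min\{x,y\}-R(x,y)
$$

*such that $V$ and $V/I^\eta$ have continuous paths and*

$$
V_p/I^\eta\rightsquigarrow V/I^\eta\qquad\text{in }\ell^\infty([0,L]).
$$

To pass from $V_p$ to $W_p$ we need the original condition on the bias: for some $0\le\eta<1/2$ and $\delta>0$,

$$
b_p:=\sup_{0<x<1+\delta}\frac{\sqrt k\,|m_p(x)-x|}{x^\eta}\to0. \tag{1}
$$

COROLLARY 2.1. *If Assumptions 2.1–2.4 and (1) hold, then $V$ and the rows $(X_1^{(p)},\dots,X_p^{(p)})$ can be realized on one probability space, each with its given distribution, so that*

$$
\sup_{0<x<1+\delta}\frac{|W_p(x)-V(x)|}{x^\eta}\xrightarrow{\text{a.s.}}0. \tag{2}
$$

COROLLARY 2.2. *In the setting of Corollary 2.1, almost surely $X_{p-k:p}>0$ for all large $p$, and*

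$$
\sqrt k\big((X_{p-k:p}/u_p)^{-1/\gamma}-1\big)\xrightarrow{\text{a.s.}}-V(1)\sim\mathrm N\big(0,1-R(1,1)\big).
$$

When $X_{p-k:p}>0$, the Hill estimator is $\widehat\gamma=k^{-1}\sum_{i=0}^{k-1}\log(X_{p-i:p}/X_{p-k:p})$.

THEOREM 2.2. *In the setting of Corollary 2.1, with $\eta>0$ in (1),*

$$
\sqrt k(\widehat\gamma-\gamma)\xrightarrow{\text{a.s.}}\gamma\Big(\int_0^1V(x)\frac{dx}x-V(1)\Big)\sim\mathrm N\big(0,\gamma^2(1-R(1,1))\big).
$$

*In particular, the limit has the same distribution as $\gamma V(1)$.*

The method also shows that (1) can take the place of stability. This is not needed for the results above.

PROPOSITION 2.1. *Corollaries 2.1 and 2.2 and Theorem 2.2 remain true when Assumption 2.2 is omitted.*

Two examples clarify the role of the stability conditions. In both, $Z,Z_1,Z_2,\dots$ are independent standard Pareto variables.

EXAMPLE 1. Let the $X_i$ be i.i.d. copies of $\lfloor Z\rfloor+U/\lfloor Z\rfloor$, where $U$ is uniform on $(0,1)$ and independent of $Z$. This variable differs from $Z$ by at most 1, so Assumptions 2.1, 2.2 and 2.4 hold with $T=T_p$, $\gamma=1$ and $R\equiv0$. Its density equals $1/(n+1)$ on $(n,n+1/n)$, $n\in\mathbb N$. Hence $tf_p(t)\ge1/2$ on these intervals, and the original density bound fails.

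EXAMPLE 2. For $\eta>0$, Assumption 2.2 cannot simply be deleted from Theorem 2.1. Take $X_i=Z_i$ for $i<p$ and $X_p=e^pZ_p$. One observation changes $T_p$ and $H_p$ by at most $1/p$. So Assumptions 2.1 and 2.4 hold with $T(t)=1/t$ and $R\equiv0$, and $u_p\sim p/k$. But at $x=u_p/X_p$ the process $V_p/I^\eta$ jumps by at least $k^{-1/2}(e^p/u_p)^\eta$, which tends to infinity.

**3. Proofs.**

3.1. *The tail empirical process.* We begin with the means and covariances.

LEMMA 3.1. *Under Assumptions 2.1, 2.3 and 2.4, we have $u_p\to\infty$ and $pT(u_p)/k\to1$. Moreover, for $x,y\ge0$,*

$$
m_p(x)\to x,\qquad \operatorname{cov}(V_p(x),V_p(y))\to c(x,y). \tag{3}
$$

PROOF. Let $t_p=\inf\{t\ge1:T(t)\le k/p\}$, which tends to infinity. For $s>1$ and large $p$ we have $T(st_p)\le k/p\le T(t_p/s)$. Regular variation and $s\downarrow1$ give $pT(t_p)/k\to1$. Hence, for each $s>0$, the sequence $st_p$ is intermediate, and both $pT(st_p)/k$ and $pT_p(st_p)/k$ tend to $s^{-1/\gamma}$. Since $pT_p(u_p)/k=1$, it follows for each $s>1$ that eventually $t_p/s<u_p<st_p$. By monotonicity of $T$, this proves the first two claims.

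For $x>0$ the sequence $u_px^{-\gamma}$ is therefore intermediate, and Assumption 2.1 gives $m_p(x)\to x$. By independence,

$$
\operatorname{cov}(V_p(x),V_p(y))=m_p(\min\{x,y\})-\frac pkH_p(u_px^{-\gamma},u_py^{-\gamma}),\qquad x,y>0,
$$

and Assumption 2.4 applies with $t=u_p$. Finally, $m_p(0)=V_p(0)=0$. □

The next lemma is the only maximal inequality we need. It holds for fixed $p$ and uses none of Assumptions 2.1–2.4. For $0\le a<b$, put

$$
D_p(a,b)=\sup_{a\le x\le b}|V_p(x)-V_p(a)|.
$$

The paths are left-continuous, so this and the later suprema are measurable.

LEMMA 3.2. *With $\mu=m_p(b)-m_p(a)$,*

$$
\mathbb ED_p(a,b)^2\le8\mu,\qquad \mathbb ED_p(a,b)^4\le96(\mu^2+\mu/k).
$$

PROOF. Let $g_i(x)=\mathbb 1[u_px^{-\gamma}<X_i\le u_pa^{-\gamma}]$, and let $\|\cdot\|$ be the supremum norm on $[a,b]$. Then $\sqrt kD_p(a,b)=\|\sum_i(g_i-\mathbb Eg_i)\|$. Take an independent copy $(g_i')$ of $(g_i)$, and i.i.d. fair signs $\epsilon_i$ independent of both. The differences $g_i-g_i'$ are independent and symmetric. So, by the inequalities of Jensen and Minkowski, for $r\ge1$,

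$$
\begin{aligned}
\mathbb E\Big\|\sum_i(g_i-\mathbb Eg_i)\Big\|^r&\le\mathbb E\Big\|\sum_i(g_i-g_i')\Big\|^r\\
&=\mathbb E\Big\|\sum_i\epsilon_i(g_i-g_i')\Big\|^r\le2^r\,\mathbb E\Big\|\sum_i\epsilon_ig_i\Big\|^r.
\end{aligned}
$$

Condition on the data. As $x$ runs from $a$ to $b$, exactly $\nu=\sum_ig_i(b)$ of the indicators switch from 0 to 1. They do so one at a time, in an order that does not depend on the signs. Hence $\|\sum_i\epsilon_ig_i\|$ is conditionally distributed as $\max_{0\le j\le\nu}|S_j|$, where $S$ is a simple symmetric random walk.

Once $|S_j|$ first reaches a level $\ell$, the remaining increment is zero or has the sign of $S_j$ with probability at least $1/2$. This gives the reflection inequality

$$
\mathbb P\Big(\max_{j\le n}|S_j|\ge\ell\Big)\le2\,\mathbb P(|S_n|\ge\ell),
$$

and so $\mathbb E\max_{j\le n}|S_j|^r\le2\,\mathbb E|S_n|^r$. As $\mathbb ES_n^2=n$ and $\mathbb ES_n^4\le3n^2$, we obtain

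$$
k\,\mathbb ED_p(a,b)^2\le8\,\mathbb E\nu,\qquad k^2\,\mathbb ED_p(a,b)^4\le96\,\mathbb E\nu^2.
$$

Finally, $\nu$ is a sum of independent indicators with $\mathbb E\nu=k\mu$, so $\mathbb E\nu^2\le(k\mu)^2+k\mu$. □

Write $\omega(z,h)=\sup\{|z(y)-z(x)|:x,y\in[0,L],\ |x-y|<h\}$. We recall the basic criterion for weak convergence; see Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8 in van der Vaart and Wellner (1996). Let $Y_p$ be processes with bounded paths on $[0,L]$ whose finite-dimensional distributions converge, and suppose that

$$
\lim_{h\downarrow0}\limsup_{p\to\infty}\mathbb P(\omega(Y_p,h)>\varepsilon)=0\qquad\text{for all }\varepsilon>0. \tag{4}
$$

Then $Y_p$ converges weakly in $\ell^\infty([0,L])$ to a process with continuous paths.

PROOF OF THEOREM 2.1. Let $Y_p=V_p/I^\eta$. A fixed linear combination of values of $Y_p$ is a sum of independent centered variables, uniformly bounded by $O(k^{-1/2})$, and its variance converges by (3). Lindeberg's theorem, or Chebyshev's inequality if the limiting variance is zero, gives the required finite-dimensional limits. It remains to prove boundedness and (4).

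First consider the behavior near zero, measured by $B_p(J)=\sup_{0<x\le2^{-J}}|Y_p(x)|$, $J\in\mathbb N$. Fix $\beta\in(2\eta,1)$. Since $T(2^\gamma t)/T(t)\to1/2$ as $t\to\infty$, we have $T(2^\gamma t)\le2^{-\beta}T(t)$ for all large $t$. Iterating this and using Assumption 2.2 and Lemma 3.1, we get for all large $p$ and all $j\ge0$,

$$
m_p(2^{-j})\le M\frac pkT(2^{j\gamma}u_p)\le2M2^{-\beta j}.
$$

By Lemma 3.2,

$$
\mathbb E\sup_{2^{-j-1}<x\le2^{-j}}Y_p(x)^2\le2^{2\eta(j+1)}\,\mathbb ED_p(0,2^{-j})^2\le16\cdot2^{2\eta j}m_p(2^{-j}). \tag{5}
$$

Summing over $j\ge J$ gives $\mathbb EB_p(J)^2\le32M\sum_{j\ge J}2^{-(\beta-2\eta)j}$. Thus $Y_p$ is almost surely bounded for large $p$, and

$$
\lim_{J\to\infty}\limsup_{p\to\infty}\mathbb P(B_p(J)>\varepsilon)=0\qquad\text{for all }\varepsilon>0. \tag{6}
$$

Next divide $[0,L]$ into $n$ cells of length $h=L/n$, and put $G_p(h)=\max_{1\le j\le n}D_p((j-1)h,jh)$. Bound the maximum of the fourth powers by their sum. Lemma 3.2 and (3) then give

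$$
\limsup_{p\to\infty}\mathbb EG_p(h)^4\le96nh^2=96Lh,\qquad\limsup_{p\to\infty}\mathbb ED_p(0,L)^2\le8L. \tag{7}
$$

To combine these bounds, let $a=2^{-J-1}$ and $h\le a$, and take $x<y<x+h$ in $[0,L]$. If $x<a$, both points lie in $[0,2^{-J}]$. If $x\ge a$, then $|y^{-\eta}-x^{-\eta}|\le ha^{-1-\eta}$. Also $|V_p(y)-V_p(x)|\le3G_p(h)$, because $x$ and $y$ lie in the same cell or in adjacent cells. Hence

$$
\omega(Y_p,h)\le2B_p(J)+3a^{-\eta}G_p(h)+ha^{-1-\eta}D_p(0,L).
$$

Let $p\to\infty$, then $n\to\infty$, and then $J\to\infty$. By (6), (7) and Markov's inequality, (4) follows. So $Y_p\rightsquigarrow Y$ for a continuous Gaussian process $Y$, and $V=I^\eta Y$ has the stated properties. □

3.2. *The Hill estimator.* We use almost sure representation in the following form; see Theorem 1.10.4 and Addendum 1.10.5 in van der Vaart and Wellner (1996). Suppose that $Y_p\rightsquigarrow Y_\infty$ in a metric space, where $Y_p$ is defined on a probability space $\Omega_p$ and $Y_\infty$ is Borel measurable and separable. Then there are a probability space $\Omega$ and measure-preserving maps $\phi_p:\Omega\to\Omega_p$, $p\le\infty$, such that $Y_p\circ\phi_p\to Y_\infty\circ\phi_\infty$ almost surely.

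PROOF OF COROLLARY 2.1. Apply this to Theorem 2.1 with $L=1+\delta$; the limit is separable because its paths are continuous. Compose the entire $p$th row with $\phi_p$. Since $|W_p(x)-V_p(x)|\le b_px^\eta$ for $0<x<1+\delta$, we obtain (2). □

For the next two proofs, fix an outcome for which (2) holds, $V/I^\eta$ is continuous and no row has ties. Almost every outcome has these properties.

PROOF OF COROLLARY 2.2. For small $\varepsilon>0$, (2) gives $N_p(1\pm\varepsilon)/k\to1\pm\varepsilon$. So eventually $N_p(1-\varepsilon)<k<N_p(1+\varepsilon)$, and then

$$
0<u_p(1+\varepsilon)^{-\gamma}<X_{p-k:p}\le u_p(1-\varepsilon)^{-\gamma}.
$$

Therefore $\xi_p:=(X_{p-k:p}/u_p)^{-1/\gamma}\to1$. Exactly $k$ observations exceed $X_{p-k:p}$. This says that $N_p(\xi_p)=k$, or

$$
\sqrt k(\xi_p-1)=-W_p(\xi_p). \tag{8}
$$

The right-hand side tends to $-V(1)$, by (2) and the continuity of $V$. □

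PROOF OF THEOREM 2.2. The integral $\gamma\int_0^{\xi_p}\mathbb 1[X_i>u_px^{-\gamma}]\,dx/x$ equals $\log(X_i/X_{p-k:p})$ if $X_i>X_{p-k:p}$, and it is zero otherwise. Summing over $i$,

$$
\frac{\widehat\gamma}\gamma=\int_0^{\xi_p}\frac{N_p(x)}k\frac{dx}x=\xi_p+\frac1{\sqrt k}\int_0^{\xi_p}W_p(x)\frac{dx}x.
$$

With (8), this gives the exact identity

$$
\sqrt k(\widehat\gamma-\gamma)=\gamma\Big(\int_0^{\xi_p}W_p(x)\frac{dx}x-W_p(\xi_p)\Big).
$$

Now $\xi_p\to1$, the functions $W_p/I^\eta$ converge uniformly on $(0,1+\delta)$ to the bounded function $V/I^\eta$, and $x^{\eta-1}$ is integrable at zero because $\eta>0$. Hence the right-hand side tends to $\gamma(A-V(1))$, where $A=\int_0^1V(x)\,dx/x$.

This limit is centered normal, and it remains to find its variance. Replacing $t$ by $ts^{-\gamma}$ in Assumption 2.4 shows that $R(sx,sy)=sR(x,y)$ for $s>0$. Thus $c$ is symmetric and homogeneous of degree one. Fubini's theorem applies since $\mathbb E|V(x)V(y)|\le\sqrt{xy}$, and the substitution $x=sy$ gives

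$$
\mathbb EA^2=2\int_0^1\!\!\int_0^yc(x,y)\frac{dx}x\frac{dy}y=2\int_0^1c(s,1)\frac{ds}s=2\,\mathbb E[AV(1)].
$$

Consequently $\mathbb E(A-V(1))^2=\mathbb EV(1)^2=1-R(1,1)$. □

3.3. *Removing stability under the bias condition.*

PROOF OF PROPOSITION 2.1. Assumption 2.2 served only to prove (6) and the boundedness of $Y_p=V_p/I^\eta$. We derive both from (1), with the same $\eta$. For $\eta=0$, boundedness is clear, and (6) follows from $\mathbb EB_p(J)^2\le8m_p(2^{-J})\to8\cdot2^{-J}$.

Let $\eta>0$. By (1),

$$
m_p(x)\le x+b_px^\eta/\sqrt k,\qquad0<x\le1. \tag{9}
$$

As each path of $N_p$ vanishes near zero, $Y_p$ is bounded for large $p$. Let $K=K(p)$ be the least integer with $2^{\eta K}\ge\sqrt k$; note that $K\to\infty$. Summing (5) over $J\le j<K$ and using (9),

$$
\mathbb E\sup_{2^{-K}<x\le2^{-J}}Y_p(x)^2\le16\sum_{j\ge J}2^{-(1-2\eta)j}+\frac{16\,b_p}{1-2^{-\eta}}.
$$

Put $\rho_p=k^{1-1/(2\eta)}+b_p$, which tends to zero. Since $2^{-K}\le k^{-1/(2\eta)}$, (9) gives

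$$
\mathbb P\big(N_p(2^{-K})>0\big)\le km_p(2^{-K})\le\rho_p.
$$

On the complementary event, (9) also gives $|Y_p(x)|=\sqrt k\,m_p(x)/x^\eta\le\rho_p$ for $0<x\le2^{-K}$. Together these bounds prove (6). □

## REFERENCES

BILLINGSLEY, P. (1968). *Convergence of Probability Measures*. Wiley, New York.

DAOUIA, A., HACHEM, J. and STUPFLER, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: A derandomization theory. TSE Working Paper 26-1727.

DE HAAN, L. and FERREIRA, A. (2006). *Extreme Value Theory: An Introduction*. Springer, New York.

EINMAHL, J. H. J. and HE, Y. (2023). Extreme value inference for heterogeneous power law data. *Ann. Statist.* **51** 1331–1356.

EINMAHL, J. H. J. and SEGERS, J. (2021). Empirical tail copulas for functional data. *Ann. Statist.* **49** 2672–2696.

HE, Y. and EINMAHL, J. H. J. (2024). Extreme value inference for general heterogeneous data. CentER Discussion Paper, Tilburg Univ.

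HILL, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* **3** 1163–1174.

MARCUS, M. B. and ZINN, J. (1984). The bounded law of the iterated logarithm for the weighted empirical distribution process in the non-i.i.d. case. *Ann. Probab.* **12** 335–360.

SHORACK, G. R. (1973). Convergence of reduced empirical and quantile processes with application to functions of order statistics in the non-i.i.d. case. *Ann. Statist.* **1** 146–152.

SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley, New York.

STUPFLER, G. (2019). On a relationship between randomly and non-randomly thresholded empirical average excesses for heavy tails. *Extremes* **22** 749–769.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes: With Applications to Statistics*. Springer, New York.

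VERVAAT, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete* **23** 245–253.
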